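# A Theory of Regularization and Overfitting for Partial Concept Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which partial concept classes can be learned from noisy data by minimizing the training error plus a penalty. The penalty may be any data-independent function of a real-valued predictor. It may be random and tuned to the sample size, and the learner may choose among approximate minimizers by any rule.

The answer depends on one number, the *ambiguity* $\omega(\mathbb H)$. This is the infimum of the scales at which some real-valued completion of $\mathbb H$ has finite fat-shattering dimension. Regularization learns $\mathbb H$ agnostically if and only if $\omega(\mathbb H)=0$, and in that case empirical risk minimization without a penalty also does. In general, the best excess error that regularization can guarantee with unlimited data is $\omega(\mathbb H)$, up to logarithmic factors.

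On distributions without heavy atoms this error floor can be avoided, but only by overfitting. The training error must fall below the Bayes error, and the smallest achievable worst-case gap lies between $\omega(\mathbb H)/4$ and $3\omega(\mathbb H)/2$. Thus every learnable partial class is either learnable through uniform convergence, or makes benign overfitting *necessary* for regularized learners.

The second case occurs in elementary geometry. Balls in $\ell_\infty$ with margin ratio $R>3$ have VC dimension one and ambiguity exactly $1/\lceil\log_3R\rceil$. For $3<R\le5$, an accurate regularized learner must fit essentially all of the label noise.

## 1 Introduction

Many learning algorithms choose a predictor by minimizing its training error plus a penalty. For classes of total binary concepts this recipe is complete, and the penalty is not even needed: every learnable class is learned by *Empirical Risk Minimization* (ERM) [VC74, BEHW89].

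Alon, Hanneke, Holzman and Moran [AHHM21] developed the theory of *partial* concept classes $\mathbb H\subseteq\{0,1,\star\}^{\mathcal X}$, which express assumptions on the data such as a margin. They proved that finite VC dimension still characterizes learnability, using learners built from one-inclusion graphs and boosting. They also found a learnable class for which every total hypothesis class has a failing ERM. Pointing to the practical success of models that interpolate their training data, they asked which algorithmic principles apply in the new setting.

Their counterexample leaves the usual remedies open. One can break ties well, add a penalty, use a prior, or pass to real-valued predictors. The last remedy is what lets ERM learn halfspaces with margin, which have no binary completion of finite VC dimension [BKT26]. We allow all these remedies together and determine, for every class, what they achieve in the presence of noise.

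**Ambiguity.** A *hypothesis* is a function $g:\mathcal X\to[0,1]$. A class $G$ of hypotheses is a *soft disambiguation* of $\mathbb H$ if every finite sample realizable by $\mathbb H$ is fitted exactly by some $g\in G$. If $G$ is binary, this is a disambiguation in the sense of [AHHM21].

For $w>0$, the class $G$ *$w$-shatters* a set $U$ if there are levels $(r_x)_{x\in U}$ such that, for every $y\in\{0,1\}^U$, some $g\in G$ satisfies
$$g(x)\le r_x\ \text{ when } y_x=0,\qquad g(x)\ge r_x+w\ \text{ when } y_x=1 .$$
This is fat-shattering [KS94] with gap $w$. Let $\operatorname{width}(G)$ be the supremum of those $w$ for which $G$ $w$-shatters arbitrarily large finite sets, or $0$ if there are none. The *ambiguity* of $\mathbb H$ is
$$\omega(\mathbb H):=\inf\{\operatorname{width}(G): G\text{ is a soft disambiguation of }\mathbb H\}.$$

If $\mathsf{VC}(\mathbb H)=\infty$ then $\omega(\mathbb H)=1$. Otherwise, replacing every $\star$ by $1/2$ shows that $\omega(\mathbb H)\le1/2$. A disambiguation of finite VC dimension gives $\omega(\mathbb H)=0$.

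## 2 Results

We take $\mathcal X$ countably infinite, to avoid questions of measurability. We also assume that $\mathbb H$ realizes the all-zero labelling of every finite set. Adding the zero concept to a class leaves its ambiguity unchanged, and only asks the learner to compete with a constant.

The error of a hypothesis is $\mathrm{er}_P(g)=\mathbb E_{(x,y)\sim P}|g(x)-y|$, and $\widehat{\mathrm{er}}_S(g)$ is the corresponding average over a sample $S$. This is the classification error of predicting $1$ with probability $g(x)$. It is also half the hinge loss of the score $2g-1$, and it is affine in $g$.

As in [AHHM21], $P$ is *realizable* if its finite samples are almost surely realizable. The agnostic benchmark is
$$\mathrm{er}_P(\mathbb H)=\sup_n\ \mathbb E_{S\sim P^n}\min_{h\in\mathbb H}\widehat{\mathrm{er}}_S(h),$$
where $\star$ counts as an error. The *excess error* of a learner with output $\hat g$ is $\mathbb E\,\mathrm{er}_P(\hat g)-\mathrm{er}_P(\mathbb H)$. An $(\varepsilon,\delta)$ agnostic PAC learner has excess error at most $\varepsilon+\delta$, so our lower bounds apply to such learners too.

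For realizable $P$ and $\rho\in[0,1/2]$, let $P^\rho$ be obtained by flipping the label with probability $\rho$. Then $\mathrm{er}_{P^\rho}(\mathbb H)\le\rho$ and
$$\mathrm{er}_{P^\rho}(g)=\rho+(1-2\rho)\,\mathrm{er}_P(g).\tag{1}$$

### 2.1 Regularized Learners

**Definition 1 (Regularized Learner).** Fix a sample size $n$. A *penalty* is a function $\psi:[0,1]^{\mathcal X}\to[0,\infty]$ with $\inf\psi=0$. A learner is *$\varepsilon$-regularized* if it draws a penalty $\psi$ independently of the sample $S$, and outputs a hypothesis $\hat g$ with
$$\widehat{\mathrm{er}}_S(\hat g)+\psi(\hat g)\le\inf_g\big(\widehat{\mathrm{er}}_S(g)+\psi(g)\big)+\varepsilon .$$
The law of $\psi$ may depend on $\mathbb H$, $n$ and $\varepsilon$. The choice among approximate minimizers may depend arbitrarily on $S$. All quantities involved are assumed measurable.

The definition includes:

- ERM over any hypothesis class, with any tie-breaking rule;
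- structural risk minimization and minimum description length with additive penalties;
- penalized training of any parametric model to near-optimality, including models with random features;
- Gibbs posteriors, whose means minimize the objective with $\psi(g)$ proportional to $\inf\{\mathrm{KL}(Q\|\text{prior}):\mathbb E_{f\sim Q}f=g\}$.

### 2.2 Learnability by Regularization

> *Which partial concept classes can be learned by regularization?*

**Theorem 2 (A Characterization of Learnability by Regularization).** *For every partial concept class $\mathbb H$, the following are equivalent.*

1. *$\omega(\mathbb H)=0$.*
2. *For every $\varepsilon>0$ there are a class $G$ and a sample size at which every ERM over $G$ has excess error at most $\varepsilon$ on every distribution.*
3. *For every $\varepsilon>0$, some $\varepsilon$-regularized learner has excess error at most $\varepsilon$ on every distribution.*

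*More precisely:*

*(a) For every $\varepsilon>\omega(\mathbb H)$ there are a class and a sample size as in Item 2.*

*(b) Let $0<\varepsilon<1/4$. Suppose an $\varepsilon$-regularized learner, with any sample size, has expected error at most $\rho+\varepsilon$ on $P^\rho$ for all realizable $P$ and all $\rho\in[0,1/2]$. Then*
$$\omega(\mathbb H)\le100\,\varepsilon\,\lceil\log_2(1/\varepsilon)\rceil^2 .$$

Part (a) is a uniform convergence argument. The main point is the converse (b): from any successful penalty one can extract a class that satisfies uniform convergence at nearly the same accuracy. Penalties therefore do not enlarge the family of agnostically learnable classes beyond what real-valued ERM already learns.

For binary hypotheses, the same proof gives an exact algorithmic meaning to the disambiguations of [AHHM21].

**Theorem 3 (Binary Regularization $\Longrightarrow$ Disambiguation).** *Suppose the assumption of Theorem 2(b) holds with $\varepsilon=2^{-20}$, for a deterministic penalty that is finite only on $\{0,1\}^{\mathcal X}$. Then $\mathbb H$ has a disambiguation of finite VC dimension.*

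Conversely, ERM over such a disambiguation reaches every accuracy. So either $\mathbb H$ reduces to a total VC class, or every deterministic penalty on binary hypotheses leaves a worst-case excess error above an absolute constant. Theorems 2 and 3 are proved in Appendix B.

**Open Question 1.** Can the logarithmic factor in Theorem 2(b) be removed?

### 2.3 The Necessity of Overfitting

The hard distributions in Theorem 2(b) have atoms of mass about $1/n$, so memorized noise reappears at test time. Call $P$ *$\beta$-diffuse* if every point has mass at most $\beta$. When $\beta$ is much smaller than $1/n$, memorization can be harmless, and regularization can succeed even if $\omega(\mathbb H)>0$.

> *How much noise must an accurate regularized learner fit?*

By (1), no hypothesis has error below $\rho$ on $P^\rho$. We measure overfitting by how far the training error falls below $\rho$.

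**Theorem 4 (Ambiguity Determines the Necessary Overfitting).** *Let $\mathsf{VC}(\mathbb H)<\infty$ and write $\omega=\omega(\mathbb H)$.*

*(a) Let $0<\varepsilon<1/4$, $\beta>0$ and $\rho=1/2-\sqrt\varepsilon$. Suppose an $\varepsilon$-regularized learner has expected error at most $\rho+\varepsilon$ on $P^\rho$ for every $\beta$-diffuse realizable $P$. Then, with the infimum taken over these $P$,*
$$\inf_P\ \mathbb E\,\widehat{\mathrm{er}}_S(\hat g)\le\rho-\frac\omega4+4\sqrt\varepsilon .$$

*(b) For every $\varepsilon>0$ there are a class $G'$, a sample size and $\beta>0$ with the following property. For every $\beta$-diffuse realizable $P$ and every $\rho\in[0,1/2]$, every ERM over $G'$ trained on $P^\rho$ satisfies*
$$\mathbb E\,\mathrm{er}_{P^\rho}(\hat g)\le\rho+\varepsilon\qquad\text{and}\qquad\mathbb E\,\widehat{\mathrm{er}}_S(\hat g)\ge\rho-3\rho\,\omega-\varepsilon .$$

As $\varepsilon\to0$, the least worst-case overfitting compatible with learning thus lies between $\omega/4$ and $3\omega/2$. The proof is in Appendix C. Part (a) uses a noise rate close to $1/2$. Section 3.2 gives a class that forces interpolation at every noise rate below $1/2$.

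Learners outside Definition 1 need not overfit. The agnostic learner of [AHHM21], run on a small fraction of a large sample, is accurate and has nearly equal training and test errors. The overfitting in Theorem 4 is caused by minimizing an objective.

### 2.4 Other Losses

Let $\ell:[0,1]\to[0,1]$ be continuous, convex and strictly increasing, with $\ell(0)=0$. Replace the loss $|g(x)-y|$ by $\ell(|g(x)-y|)$. This covers the square loss and, after rescaling, the logistic and exponential losses on bounded scores. The Bayes risk on $P^\rho$ is now
$$\Lambda(\rho)=\min_{u\in[0,1]}\big((1-\rho)\ell(u)+\rho\,\ell(1-u)\big).$$
Call a penalty *centered* if it vanishes at the constant hypothesis $1/2$, as every norm of the score $2g-1$ does.

**Theorem 5 (Convex Losses).** *Suppose $\mathbb H$ realizes both constant labellings of every finite set, and fix $\ell$ as above. Then $\omega(\mathbb H)=0$ if and only if, for every $\varepsilon>0$, some $\varepsilon$-regularized learner for $\ell$ with a deterministic centered penalty has expected risk at most $\Lambda(\rho)+\varepsilon$ on every $P^\rho$.*

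The proof is in Appendix D. In all our results the learner is evaluated by the loss it minimizes. We make no claim about the classifier obtained by thresholding a predictor whose risk in that loss is suboptimal.

### 2.5 An Intrinsic Formula

Ambiguity can also be described without mentioning completions. A *test of length $n$* is a finitely supported random tuple $(x_1,\dots,x_n,\sigma,h)$. Here $\sigma$ is uniform on $\{\pm1\}^n$ and independent of the points, while $h\in\mathbb H$ may depend on both. For an independent uniform index $i$, put $\bar\sigma=\mathbb E[\sigma_i\mid h,x_i]$. The *value* of the test is
$$\mathbb E\big[\bar\sigma\,\mathbf 1[h(x_i)=1]+\min\{\bar\sigma,0\}\,\mathbf 1[h(x_i)=\star]\big].$$
Let $\mathcal R_n(\mathbb H)$ be the supremum of these values. For a total class this is the worst-case Rademacher complexity. For a partial class, the second term prevents $h$ from gaining merely by being undefined where the noise is unfavorable.

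**Proposition 6.** *$\omega(\mathbb H)=2\lim_{n\to\infty}\mathcal R_n(\mathbb H)$.*

The proof is in Appendix A.

## 3 Two Examples and an Open Question

### 3.1 Halfspaces with Margin

Let $\mathcal X$ lie in the unit ball of a Hilbert space, and let $0<\gamma<1$. A unit vector $v$ defines the concept that equals $1$ where $\langle v,x\rangle\ge\gamma$, equals $0$ where $\langle v,x\rangle\le-\gamma$, and is undefined elsewhere. Include the zero concept as well.

The functions $1/2+\langle v,x\rangle/(2\gamma)$, clipped to $[0,1]$, extend the halfspace concepts. If they $w$-shatter $N$ points, then
$$\gamma w\le\mathbb E_\sigma\Big\|\frac1N\sum_i\sigma_ix_i\Big\|\le N^{-1/2}.$$
Hence the ambiguity is zero.

On the other hand, Bourneuf, Kiladjian and Thomassé [BKT26, Theorem 2] show that on the normalized sign vectors of all dimensions, every disambiguation has infinite VC dimension. By Theorem 3, no deterministic penalty on binary classifiers learns this class agnostically.

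### 3.2 Balls with Margin

Let $\mathcal X$ be the finitely supported integer sequences, with the $\ell_\infty$ distance $d$. For $R>1$, let $\mathbb B_R=\{h_c:c\in\mathcal X\}$, where
$$h_c(x)=\begin{cases}1&d(x,c)\le1,\\0&d(x,c)\ge R,\\ \star&\text{otherwise.}\end{cases}$$

Two points that are both positive for one concept are within distance $2$. When $R>3$, no concept can give them opposite labels, so $\mathsf{VC}(\mathbb B_R)=1$. The threshold $3$ for learnability in general metric spaces appears in [ALMW26]. The next theorem shows that no margin ratio, however large, makes this class learnable by regularization.

**Theorem 7 (The Ambiguity of Balls).** *For every $R>1$, $\ \omega(\mathbb B_R)=1/\lceil\log_3R\rceil$.*

We use a theorem of Solecki [Sol05] and Vershik [Ver08]: *every finite metric space $A$ is contained in a finite metric space $B$ such that every isometry between subsets of $A$ extends to an isometry of $B$.*

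If $A$ has integer distances, we may round the distances of $B$ up to integers, and then embed $B$ in $\mathcal X$ by $x\mapsto(d(x,z))_{z\in B}$. Let $\theta$ be a uniformly random isometry of $B$. The consequence we need is:

> $(*)$ Isometric tuples of points of $A$ have identically distributed images under $\theta$.

**Proof of Theorem 7.** Put $k=\lceil\log_3R\rceil$.

*Upper bound.* Let $j_c(x)$ be the least integer $j\ge0$ with $d(x,c)\le3^j$, capped at $k$. The function $1-j_c/k$ extends $h_c$.

Suppose these functions $w$-shatter $U$, with $w>1/k$. Each $x\in U$ then has an index $j\in\{0,\dots,k-2\}$ such that the high value forces $d(x,c)\le3^j$ and the low value forces $d(x,c)>3^{j+1}$. Two points cannot share an index. Indeed, the pattern (high, high) puts them within distance $2\cdot3^j$, which rules out (high, low). Hence $|U|<k$, and the width is at most $1/k$.

*Lower bound.* Fix $n$. For each $0\le j<k$, take points $u_{j,i}$ for $i\in[n]$ and $c_{j,\sigma}$ for $\sigma\in\{\pm1\}^n$. Set
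$$d(c_{j,\sigma},u_{j,i})=\begin{cases}3^j&\sigma_i=1,\\3^{j+1}&\sigma_i=-1.\end{cases}$$
All other pairs with the same $j$ are at distance $2\cdot3^j$, and pairs with different $j$ are at distance $3^k$. This is a metric space $A$. Take $B$ and $\theta$ as above.

Let $G$ be a soft disambiguation. For each $c\in B$, choose $g_c\in G$ agreeing with $h_c$ at the points of $B$ where $h_c$ is defined. By $(*)$, for $c,u\in A$ the mean $\mathbb E_\theta\,g_{\theta c}(\theta u)$ is a function $F$ of $d(c,u)$ alone. Since $F(1)=1$ and $F(3^k)=0$, some $j$ has $F(3^j)-F(3^{j+1})\ge1/k$. For this $j$,
$$\mathbb E_\theta\mathbb E_\sigma\ \frac1n\sum_{i=1}^n\sigma_i\,g_{\theta c_{j,\sigma}}(\theta u_{j,i})=\frac{F(3^j)-F(3^{j+1})}2\ge\frac1{2k}.$$
By Lemma 9 in Appendix A, the left side is at most $w/2+o(1)$ for every $w>\operatorname{width}(G)$. Letting $n\to\infty$ gives $\operatorname{width}(G)\ge1/k$. ∎

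For a moderate margin we get a stronger conclusion: the training loss on *noisy* data is at most the test loss on *clean* data.

**Theorem 8 (Interpolation Is Necessary).** *Let $3<R\le5$, $\rho\in[0,1/2]$ and $\beta>0$. Fix any loss with values in $[0,1]$, and any $\varepsilon$-regularized learner for that loss. There is a $\beta$-diffuse $P$, realizable by $\mathbb B_R$, such that for $S\sim(P^\rho)^n$,*
$$\mathbb E[\text{loss of }\hat g\text{ on }S]\le\mathbb E[\text{loss of }\hat g\text{ on }P]+\varepsilon+\beta .$$

For example, take $\rho=1/4$, and suppose the learner has expected error at most $1/4+\varepsilon$ on $P^\rho$ for all such $P$. On one of them its expected training error is then at most $3\varepsilon+\beta$, although a quarter of the labels are wrong.

**Proof.** Take disjoint sets $Q_0,Q_1$ of size $M$, with distance $2$ inside each set and distance $4$ between them. For each $q\in Q_0\cup Q_1$, add two points $q^0,q^1$ at distance $2$ from each other. For $q\ne\tilde q$, put $d(q^y,\tilde q^{\,z})=d(q,\tilde q)$. Finally, place $q^y$ at distance $2$ from every point of $Q_y$ and distance $4$ from every point of $Q_{1-y}$. All distances are $2$ or $4$, so this is a metric.

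Add a point $c$ with $d(c,x)=1+d(x,Q_1)$. The triangle inequality persists because $Q_1$ has diameter $2$. Call the resulting space $A$, and take $\theta$ as in $(*)$. Let $P_0$ be uniform on the examples $(q,y)$ with $q\in Q_y$. The point $c$ is at distance $1$ from $Q_1$ and $5$ from $Q_0$, so every $\theta P_0$ is realizable.

Draw $S,T\sim(P_0^\rho)^n$ independently, and let $\hat g$ be the output on $\theta S$. Form $\widetilde T$ by replacing each example $(q,y)$ of $T$ with $(q^y,y)$. Let $J_\psi(\cdot)\in[0,1]$ denote the infimum of the penalized objective on a sample.

When the points of $T$ are distinct, $T$ and $\widetilde T$ are isometric and have the same labels. Hence $(*)$ gives
$$\mathbb EJ_\psi(\theta S)=\mathbb EJ_\psi(\theta T)\le\mathbb EJ_\psi(\theta\widetilde T)+n^2/M .$$
The hypothesis $\hat g$ is within $\varepsilon$ of optimal on $\theta S$, and it is a candidate on $\theta\widetilde T$. Cancelling its penalty,
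$$\mathbb E[\text{loss of }\hat g\text{ on }\theta S]\le\mathbb E[\text{loss of }\hat g\text{ on }\theta\widetilde T]+\varepsilon+n^2/M .$$

Given $S$, an example $(q^y,y)$ of $\widetilde T$ has a uniformly random label. It has the same distances to $S$ as every point of $Q_y$ outside $S$. By $(*)$, the expected loss on $\theta\widetilde T$ is therefore within $n/M$ of the expected loss on $\theta P_0$. Take $M\ge2n^2/\beta$, and fix a value of $\theta$ for which the resulting inequality holds. ∎

**Open Question 2.** Is the ambiguity of every class either zero or the reciprocal of an integer? When it is zero, is there a single soft disambiguation of width zero?

## 4 Connections to Earlier Work

**Disambiguation.** Learnable classes with no disambiguation of finite VC dimension were constructed in [AHHM21, CHHH23, BKT26, MSY26]. These results rule out uniform convergence over binary completions. Theorem 3 turns each of them into a lower bound for all deterministic binary penalties and all tie-breaking rules. They do not by themselves give a lower bound for real-valued hypotheses, as Section 3.1 shows.

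The two clusters in Theorem 8 are a metric form of the separated cliques of Moran, Shlimovich and Yan [MSY26]. Their disambiguation argument passes through one intermediate clique, and the chain of radii in Theorem 7 is a longer, real-valued relative of it. The possibility of real-valued disambiguations on which hinge-loss ERM works is raised in a commented-out note in the arXiv source of [AHHM21].

**Scale-sensitive dimensions.** Fat-shattering governs uniform convergence [ABCH97], and its connection with partial classes goes back to Long [Lon01]. The sharp scale is studied in [AMMSW26, AHMW26]. Lemma 9 and Theorem 2(a) belong to this line of work, and we claim no novelty for them.

**The power of regularization.** In stochastic convex optimization, regularization can succeed where uniform convergence and ERM fail [SSSS10]. Theorem 2 shows that this cannot happen for partial binary classes once the hypothesis class may be chosen freely.

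Limits of proper learning and of local regularization for realizable multiclass problems appear in [DS14, ADDST24, Hou26]. Those results give counterexamples for penalties on the target class. Ours concern noise, allow all predictors, and classify all classes.

The luckiness framework [SBWA98] lets the penalty depend on the unlabelled sample, which Definition 1 excludes. This restriction is essential. With such dependence, one can learn every partial VC class by ERM over the reconstructions of the compression scheme of [AHHM21].

**Memorization.** Interpolation can be harmless [BHM18, BLLT20], and uniform convergence can fail to explain particular algorithms [NK19]. Feldman [Fel20] shows that memorization is necessary for near-optimal error on long-tailed data. Cheng, Duchi and Kuditipudi [CDK22] prove the necessity of fitting noise in high-dimensional linear regression, which is the closest earlier result to Theorems 4 and 8.

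In these two necessity results, the sample is small relative to the complexity of the problem. Here the VC dimension can be one and the sample arbitrarily large. Accurate learners that do not overfit exist, but none of them is regularized.

## Appendix A. Basic Properties of Width

A *box* on $N$ points is a product of $N$ closed subintervals of $[0,1]$.

**Lemma 9 (Covering by Boxes).** *Let $w>\operatorname{width}(G)$. On any $N\ge2$ points, the restrictions of $G$ are covered by $\exp(O(\log^2N))$ boxes with sides of length at most $w$. The implied constant depends only on $G$ and $w$. Consequently, uniformly over the points,*
$$\mathbb E_\sigma\sup_{g\in G}\frac1N\sum_{i=1}^N\sigma_ig(x_i)\le\frac w2+o(1).$$

**Proof.** Choose $w_0>\operatorname{width}(G)$ and an integer $q$ with $w_0+1/q\le w$. For each $r\in\{0,1/q,\dots,1\}$, convert $g$ into the partial concept that is $0$ where $g\le r$, is $1$ where $g\ge r+w_0$, and is $\star$ elsewhere. The resulting class has finite VC dimension.

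By [AHHM21, Theorem 12], a partial class of VC dimension at most $D$ on $N$ points has a disambiguation of size $N^{O(D\log N)}$. Fix one for each $r$. For $g\in G$, let $f_r$ be a member extending the converted concept. Then $f_r(x)=1$ implies $g(x)>r$, and $f_r(x)=0$ implies $g(x)<r+w_0$.

If $r$ is the largest level with $f_r(x)=1$, then $g(x)\in[r,r+1/q+w_0]$. If there is no such level, then $g(x)\in[0,w_0]$. So the tuple $(f_r)_r$ determines a box containing $g$, which proves the first claim.

For the second, replace $g$ by the center of its box, at a cost of at most $w/2$. Then apply Hoeffding's inequality and a union bound over the centers. ∎

The next lemma says that a convex class which approximates $\mathbb H$ must also fit noise.

**Lemma 10 (Approximation $\Longrightarrow$ Fitting Noise).** *Let $\mathcal C$ be a convex class of hypotheses, $0\le\alpha<1/2$ and $\beta>0$. Suppose every finitely supported $\beta$-diffuse realizable $P$ has some $g\in\mathcal C$ with $\mathrm{er}_P(g)\le\alpha$. Let $0<w<(1-2\alpha)\omega(\mathbb H)$ and $0<\rho\le1/2$.*

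*Then there are arbitrarily large finite sets $U$, and hypotheses $g_y\in\mathcal C$ for $y\in\{0,1\}^U$, such that*
$$\mathbb E_{x,y}|g_y(x)-y_x|\le\rho(1-w)+(1-2\rho).$$
*Here $x$ is uniform in $U$ and, independently, $y$ has i.i.d. Bernoulli$(\rho)$ entries.*

**Proof.** Choose $\alpha'\in(\alpha,1/2)$ and $v<\omega(\mathbb H)$ with $w':=(1-2\alpha')v>w$. Put $b=\lceil1/\beta\rceil$.

Let $T$ be a realizable set of at least $b$ examples. Every mixture of uniform distributions on $b$-element subsets of $T$ is $\beta$-diffuse and realizable. By the minimax theorem, a single $g\in\mathcal C$ has average error below $\alpha'$ on every such subset. So $g$ has error at least $\alpha'$ on fewer than $b$ examples of $T$.

Let $\chi(u)$ be $(u-\alpha')/(1-2\alpha')$, clipped to $[0,1]$. Let $G$ consist of all hypotheses that differ on at most $b$ points from some $\chi\circ g$ with $g\in\mathcal C$. By the previous paragraph $G$ fits every realizable set of size at least $b$, and it trivially fits smaller ones. So $G$ is a soft disambiguation, and it $v$-shatters arbitrarily large sets $U$.

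Pull the shattering levels back through $\chi$. This gives levels $r_x\in[0,1-w']$ and, for each $y$, a hypothesis $g_y\in\mathcal C$ with the following property. At all but $b$ points, $g_y(x)\le r_x$ if $y_x=0$, and $g_y(x)\ge r_x+w'$ if $y_x=1$. Therefore
$$\mathbb E|g_y(x)-y_x|\le\mathbb E_x\big[(1-\rho)r_x+\rho(1-r_x-w')\big]+\frac b{|U|}\le\rho(1-w')+(1-2\rho)+\frac b{|U|}.$$
Since $w'>w$, the claim follows for large $U$. ∎

**Proof of Proposition 6.** A *completion* assigns to each $h\in\mathbb H$ a hypothesis $g_h$ extending it. Give a completion and a test the payoff
$$\mathbb E[\sigma_ig_h(x_i)]=\mathbb E[\bar\sigma\,g_h(x_i)].$$
The value of a test is its minimum payoff over completions.

The completions form a compact convex set in the product topology, and the tests form a convex set under mixing. The payoff is affine in each argument and continuous in the completion. By the minimax theorem, some completion has payoff at most $\mathcal R_n$ against all tests. If its image $w$-shatters $n$ points, the shattering witnesses give a test with payoff at least $w/2$. Hence $\omega(\mathbb H)\le2\mathcal R_n$ for every $n$.

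Conversely, let $G$ be a soft disambiguation of width below $w$. Given a test, choose for each $h$ a member of $G$ that extends $h$ on the finitely many points of the test. By Lemma 9, the value is at most $w/2+o(1)$. Hence $\limsup_n2\mathcal R_n\le\omega(\mathbb H)$. ∎

## Appendix B. Proofs of the Characterization

Rounding to a fine grid containing $0$ and $1$ increases the width of a class by an arbitrarily small amount. In all upper bounds we therefore take soft disambiguations with finitely many values, so that empirical minimizers exist.

**Proof of Theorem 2(a).** Take a soft disambiguation $G$ and $w$ with $\operatorname{width}(G)<w<\varepsilon$. Symmetrization and Lemma 9 give
$$\mathbb E\sup_{g\in G}\big(\mathrm{er}_P(g)-\widehat{\mathrm{er}}_S(g)\big)\le w+o(1),$$
uniformly in $P$. Also $\min_{G}\widehat{\mathrm{er}}_S\le\min_{\mathbb H}\widehat{\mathrm{er}}_S$, and the right side has expectation at most $\mathrm{er}_P(\mathbb H)$. So every ERM has excess error at most $w+o(1)$. ∎

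For the lower bounds, fix a regularized learner with sample size $n$. Define
$$J(S)=\mathbb E_\psi\inf_g\big(\widehat{\mathrm{er}}_S(g)+\psi(g)\big)\in[0,1],$$
$$\mathcal C_p=\{g:\ J(T)\le\widehat{\mathrm{er}}_T(g)+p\text{ for every sample }T\text{ of size }n\}.$$
The class $\mathcal C_p$ is convex. If the learner is run on any random sample independent of $\psi$, then
$$\mathbb E\,\psi(\hat g)\le p\quad\Longrightarrow\quad\mathbb E\,\hat g\in\mathcal C_p.\tag{2}$$
To see this, use $\hat g$ as a candidate on $T$ and take expectations.

We will also use the following *first-occurrence coupling*. To put i.i.d. Bernoulli labels on a sequence of points of $U$, draw an i.i.d. labelling $y$ of all of $U$. Give the first occurrence of each point $x$ the label $y_x$, and give later occurrences fresh labels.

**Proof of Theorem 2(b).** We follow the optimal value of the objective as the noise rate decreases from $1/2$ to $0$. Accuracy forces this value to fall at nearly the largest possible speed, which determines both endpoints. This is an envelope argument, in the spirit of integrating estimation error along a noise parameter [GSV05].

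Put $L=\lceil\log_2(1/\varepsilon)\rceil$ and $\eta=11L^2\varepsilon$. For a finitely supported realizable $P$, consider the following experiment.

1. Draw a *pool* of $m=2n$ independent examples from $P$.
2. Draw $n$ pool indices uniformly with replacement, giving a clean sample $S^*$.
3. Flip each label independently with probability $\rho$, giving $S$.

Write $\Phi_P(\rho)=\mathbb EJ(S)$. Given the pool, $S$ is an i.i.d. sample from $Q^\rho$, where $Q$ is the pool's empirical distribution. Note that $Q$ is realizable.

*Step 1: the learner denoises its own sample.* Let $\rho=1/2-t$ with $t>0$. By (1), $\mathbb E\,\mathrm{er}_Q(\hat g)\le\varepsilon/(2t)$. Pool indices drawn at most $L$ times contribute at most $2L\,\mathrm{er}_Q(\hat g)$ to $\widehat{\mathrm{er}}_{S^*}(\hat g)$. The index of a given draw occurs more than $L$ times with probability at most $\binom{n-1}Lm^{-L}\le2^{-L}\le\varepsilon$. Hence
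$$\mathbb E\,\widehat{\mathrm{er}}_{S^*}(\hat g)\le\frac{L\varepsilon}t+\varepsilon.\tag{3}$$

*Step 2: lowering the noise.* Suppose $t\le1/4$. Restore each flipped label of $S$ independently with probability $t/\rho\le4t$. The resulting sample $S'$ follows the same experiment with noise rate $\rho-t$.

At a restored example, the loss of $\hat g$ changes by $2e-1$, where $e$ is its error on the clean label. Using $\hat g$ as a candidate on $S'$, and then (3),
$$\Phi_P(\rho-t)\le\Phi_P(\rho)+\varepsilon-t+8t\,\mathbb E\,\widehat{\mathrm{er}}_{S^*}(\hat g)\le\Phi_P(\rho)-t+11L\varepsilon .$$

Sum this over $t=2^{-L},2^{-L+1},\dots,1/4$. Changing one label changes $J$ by at most $1/n$, so $\Phi_P$ is $1$-Lipschitz, and $\Phi_P(1/2-2^{-L})\le\Phi_P(1/2)+\varepsilon$. We obtain
$$\Phi_P(0)\le\Phi_P(1/2)-\tfrac12+2\varepsilon+11L(L-1)\varepsilon\le\Phi_P(1/2)-\tfrac12+\eta .$$

Now $\Phi_P(0)\ge0$. Also $\Phi_P(1/2)\le1/2$, because $\inf\psi=0$ and every fixed hypothesis has mean error $1/2$ on fair labels. Thus, for every $P$,
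$$\Phi_P(0)\le\eta\qquad\text{and}\qquad\Phi_P(1/2)\ge\tfrac12-\eta.\tag{4}$$

*Step 3: hypotheses of small penalty approximate $\mathbb H$.* Run the experiment with $\rho=0$. By (4), $\mathbb E\psi(\hat g)\le\eta+\varepsilon$. At least half the pool indices are not drawn. Given the drawn indices, their examples and $\hat g$, each undrawn example has law $P$. Hence
$$\mathbb E\,\mathrm{er}_P(\hat g)\le2\,\mathbb E\,\mathrm{er}_Q(\hat g)\le2\varepsilon .$$
By (2), the class $\mathcal C_{\eta+\varepsilon}$ satisfies the assumption of Lemma 10 with $\alpha=2\varepsilon$ and $\beta=1$.

*Step 4: they cannot fit much noise.* We may assume $\omega(\mathbb H)>0$. Let $0<w<(1-4\varepsilon)\omega(\mathbb H)$, and take $U$ and $(g_y)$ from Lemma 10 with $\rho=1/2$. Let $P$ be uniform on $U\times\{0\}$. Generate the experiment at $\rho=1/2$ by the first-occurrence coupling.

A given draw is a first occurrence with probability at least $1/2-n/|U|$. Conditioned on this, its point is uniform in $U$ and independent of $y$, so $g_y$ has mean loss at most $(1-w)/2$ on it. On a later occurrence the mean loss is $1/2$. Since $g_y\in\mathcal C_{\eta+\varepsilon}$,
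$$\Phi_P(1/2)\le\frac12-\frac w4+\frac n{|U|}+\eta+\varepsilon .$$
Compare with (4) and let $|U|\to\infty$, to get $w\le8\eta+4\varepsilon$. Therefore $\omega(\mathbb H)\le8\eta+8\varepsilon\le100L^2\varepsilon$. ∎

The equivalence in Theorem 2 follows: (a) gives $1\Rightarrow2$, ERM is regularized so $2\Rightarrow3$, and (b) gives $3\Rightarrow1$.

**Proof of Theorem 3.** For $\varepsilon=2^{-20}$ we have $\eta+\varepsilon<1/200$. Let $F=\{f:\psi(f)\le1/10\}$, a class of total concepts. By Step 3 and Markov's inequality, every finitely supported realizable $P$ has some $f\in F$ with $\mathrm{er}_P(f)\le1/10$.

Note that $F\subseteq\mathcal C_{1/10}$. If $F$ shattered arbitrarily large sets $U$, the computation of Step 4 with $w=1$ would give $\Phi_P(1/2)\le1/4+1/10+n/|U|$. This contradicts (4), so $\mathsf{VC}(F)<\infty$.

Finally, apply [AHHM21, Proposition 10]: if a total class of finite VC dimension fits every realizable sample with error at most a fixed constant below $1/2$, then $\mathbb H$ has a disambiguation of finite VC dimension. ∎

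## Appendix C. Proofs of the Overfitting Bounds

**Proof of Theorem 4(a).** Put $t=\sqrt\varepsilon$ and $\tau=\rho-\inf_P\mathbb E\,\widehat{\mathrm{er}}_S(\hat g)$. We must show that $\tau\ge\omega/4-4t$.

Fix a $\beta$-diffuse realizable $P$, and let $S\sim(P^\rho)^n$. Every fixed hypothesis has error at most $1-\rho$ on $P^\rho$, so $\mathbb EJ(S)\le1-\rho$. Near-optimality of $\hat g$ gives
$$\rho-\tau+\mathbb E\psi(\hat g)\le\mathbb EJ(S)+\varepsilon .$$
Consequently
$$\mathbb EJ(S)\ge\rho-\tau-\varepsilon\qquad\text{and}\qquad0\le\mathbb E\psi(\hat g)\le p:=\tau+2t+\varepsilon.\tag{5}$$
The inequality $p\ge0$ settles the case $\omega=0$, so assume $\omega>0$.

By (1) and (2), the mean output lies in $\mathcal C_p$ and has error at most $\varepsilon/(2t)=t/2$ on $P$. Thus Lemma 10 applies to $\mathcal C_p$ with any $0<w<(1-t)\omega$.

Take the resulting $U$ with $|U|\ge1/\beta$, and let $P$ be uniform on $U\times\{0\}$. A given draw repeats an earlier point with probability at most $n/|U|$. The first-occurrence coupling gives
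$$\mathbb EJ(S)\le\rho(1-w)+2t+\frac n{|U|}+p .$$
Compare with (5), and let $|U|\to\infty$ and $w\to(1-t)\omega$. This yields
$$\rho(1-t)\,\omega\le2\tau+4t+2\varepsilon .$$
The left side is at least $\omega/2-3t/2$. Hence $\tau\ge\omega/4-11t/4-\varepsilon\ge\omega/4-4t$. ∎

**Proof of Theorem 4(b).** We may assume $\varepsilon<1$.

*Case $\omega\ge1/3$.* The bound on the training error is vacuous, and ERM can imitate an arbitrary learner by interpolating. By [AHHM21, Theorem 3], for large $n$ some learner $\mathbb A$ has excess error at most $\varepsilon/4$. Average its output over its internal randomness and the orderings of the sample, and round to a finite grid in $(0,1)$. We get a deterministic order-independent learner $\mathbb A'$, with values in $(0,1)$ and excess error at most $\varepsilon/2$.

For a sample $S$ with $n$ distinct points, let $g_S$ equal the labels on $S$ and equal $\mathbb A'(S)$ elsewhere. Let $G'$ consist of all these functions. On such a sample, $g_S$ is the only member of $G'$ with zero training error. Repeated points occur with probability at most $n^2\beta$, and the sample points have mass at most $n\beta$. So ERM has expected error at most $\rho+\varepsilon/2+n\beta+n^2\beta$, which suffices for small $\beta$.

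*Case $\omega<1/3$.* We give hypotheses a fixed allowance for memorization at the points where they are certain. The allowance is large enough that being uncertain offers no advantage.

Choose $w<1/3$ with $\omega<w\le\omega+\varepsilon/3$, and a soft disambiguation $G$ of width below $w$. Put
$$a=3w,\qquad s=\min\{a,\,1-a,\,\varepsilon/2\}.$$
Let $\chi(u)$ be $(u-w)/(1-2w)$, clipped to $[s,1-s]$. A member of $G'$ is obtained from some $\chi\circ g$, with $g\in G$, by modifying at most $n$ points as follows:

- a point with $g(x)=0$ may receive the value $0$ or $a$;
- a point with $g(x)=1$ may receive the value $1$ or $1-a$.

Some $g\in G$ fits the clean labels of the sample. If the sample points are distinct, modifying them gives loss $0$ on unflipped examples and loss $1-a$ on flipped ones. Hence every ERM satisfies
$$\mathbb E\,\widehat{\mathrm{er}}_S(\hat g)\le\rho(1-a)+n^2\beta.\tag{6}$$

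For a closed interval $I\subseteq[0,1]$ of length at most $w$, let $V(I)$ be the set of values permitted at a point where $g(x)\in I$. There are three cases:

- if $0\in I$, then $V(I)=\{0,s,a\}$;
- if $1\in I$, then $V(I)=\{1-a,1-s,1\}$;
- otherwise $V(I)=\chi(I)\subseteq[s,1-s]$, which has diameter at most $w/(1-2w)\le a$.

Thus $V(I)$ has diameter at most $a$, and is at distance at least $s$ from every binary label outside $I$. If $y$ is obtained by flipping the clean label $y^*$ with probability $\rho$, then
$$\begin{aligned}\mathbb E_y\operatorname{dist}(y,V(I))&=\rho\big(1-\operatorname{diam}V(I)\big)+(1-2\rho)\operatorname{dist}(y^*,V(I))\\&\ge\rho(1-a)+(1-2\rho)\,s\,\mathbf 1[y^*\notin I].\end{aligned}\tag{7}$$

Write $S=((x_i,y_i))_{i\le n}$, and draw an independent clean sample $((x_i',y_i'))_{i\le n}$ from $P$. Condition on the unordered pairs $\{x_i,x_i'\}$, and cover $G$ on these points by Lemma 9. For each box $(I_x)$, consider
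$$\frac1n\sum_{i=1}^n\Big(\operatorname{dist}\big(y_i,V(I_{x_i})\big)-(1-2\rho)\,s\,\mathbf 1[y_i'\notin I_{x_i'}]\Big).$$
The summands are independent and lie in $[-1,1]$. Either point of a pair is equally likely to be the training point, so by (7) each summand has mean at least $\rho(1-a)$. By Hoeffding's inequality and a union bound, the expected minimum over all boxes is at least $\rho(1-a)-\delta_n$. Here $\delta_n\to0$ uniformly in $P$ and $\rho$.

Apply this to a box containing the function $g$ underlying $\hat g$. Let $\pi$ be the expected fraction of indices with $y_i'\notin I_{x_i'}$ for that box. Then
$$\mathbb E\,\widehat{\mathrm{er}}_S(\hat g)\ge\rho(1-a)+(1-2\rho)\,s\,\pi-\delta_n.\tag{8}$$
Since $\rho a\le3\rho\omega+\varepsilon/2$, this gives the claimed training error for large $n$.

Together, (6) and (8) give $(1-2\rho)\pi\le(\delta_n+n^2\beta)/s$. At an unmodified point whose clean label lies in its interval, $\hat g$ has error $s$. The modified points have mass at most $n\beta$. So by (1),
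$$\mathbb E\,\mathrm{er}_{P^\rho}(\hat g)-\rho\le s+n\beta+\frac{\delta_n+n^2\beta}s .$$
Choose $n$ large and then $\beta$ small. ∎

## Appendix D. Proof for Convex Losses

**Proof of Theorem 5.** Suppose $\omega(\mathbb H)=0$, and take a soft disambiguation $G$ of width below a small $w$. Use ERM over the functions $u+(1-2u)g$, where $g\in G$ and $u$ ranges over a fine finite grid in $[0,1/2]$ containing $1/2$. The corresponding penalty is centered.

For $\rho\le1/2$, the minimum defining $\Lambda(\rho)$ is attained in $[0,1/2]$. Choosing $g$ to fit the clean labels therefore bounds the expected minimum training loss by $\Lambda(\rho)$ plus an arbitrarily small term.

The new class is still covered by $\exp(O(\log^2N))$ boxes of side at most $w$. Symmetrize, and replace hypotheses by box centers. The expected generalization gap is then at most twice the modulus of continuity of $\ell$ at $w$, plus a term that vanishes with $n$. Taking $w$ small proves this direction.

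Conversely, suppose the learners exist and $\omega:=\omega(\mathbb H)>0$. Put $c=\omega/8$, and fix an integer $C\ge4/\ell(c)$. Use the experiment of Appendix B with pool size $m=Cn$, defining $J$ and $\Phi_P$ with the loss $\ell$. Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in $n$ and $P$.

*The optimal value.* The function $\Lambda$ is concave and $1$-Lipschitz, with $\Lambda(0)=0$ and $\Lambda(1/2)=\ell(1/2)$. Let $\rho\in(0,1/2)$ be a point where it is differentiable. Every minimizer $u$ satisfies $\Lambda'(\rho)=\ell(1-u)-\ell(u)$, so the minimizer is unique.

By compactness, accuracy then implies that the distance from $\hat g$ to the clean label differs from $u$ by $o(1)$ in mean over the pool. The multiplicity argument of Step 1 transfers this to the sample, with bound $CL\cdot o(1)+2^{-L}$ for every fixed $L$. So the mean difference on the sample is also $o(1)$.

For $0\le\rho'<\rho$, restore flipped labels with probability $(\rho-\rho')/\rho$, as in Step 2. Uniform continuity of $\ell$ gives
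$$\Phi_P(\rho')\le\Phi_P(\rho)-(\rho-\rho')\Lambda'(\rho)+o(1).$$
Sum along a fixed partition whose positive points are points of differentiability. Let $\varepsilon\to0$, and then refine the partition. Since $\Lambda'$ is monotone and $\Phi_P$ is $1$-Lipschitz, for every fixed $\rho\in[0,1/2]$,
$$\Phi_P(0)\le\Phi_P(\rho)-\Lambda(\rho)+o(1).$$
The penalty is centered, so $\Phi_P(1/2)\le\Lambda(1/2)$. It follows that
$$\Phi_P(0)=o(1)\qquad\text{and}\qquad\Phi_P(\rho)\ge\Lambda(\rho)-o(1).\tag{9}$$

*A sublevel set of large width.* Let $F=\{g:\psi(g)\le\ell(c)/4\}$. At $\rho=0$ we have $\mathbb E\psi(\hat g)=o(1)$ by (9). Jensen's inequality gives $\ell(\mathbb E\,\mathrm{er}_Q(\hat g))\le\varepsilon$, so $\mathbb E\,\mathrm{er}_P(\hat g)=o(1)$ as in Step 3. For small $\varepsilon$, every finitely supported realizable $P$ thus has some $g\in F$ with $\mathrm{er}_P(g)\le1/8$.

Apply Lemma 10 to the convex hull of $F$, with $\rho=1/2$ and $w=5\omega/8$. On arbitrarily large sets, the hull has Rademacher average at least $5\omega/16$, and hence so does $F$. By Lemma 9, $\operatorname{width}(F)\ge5\omega/8>4c$.

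*The contradiction.* By the pigeonhole principle, there is a multiple $r\in[c,1-c]$ of $c$ such that $F$ shatters arbitrarily large sets $U$ using values at most $r-c$ and at least $r+c$.

Choose subgradients $a_0,a_1>0$ of $\ell$ at $r$ and $1-r$, and put $q=a_0/(a_0+a_1)$. Then $r$ minimizes $(1-q)\ell(u)+q\,\ell(1-u)$. The minimum equals $\Lambda(\rho)$ for $\rho=\min\{q,1-q\}$. Only finitely many values of $r$, and so of $\rho$, arise as $\varepsilon$ varies.

Uniform points of $U$ with Bernoulli$(q)$ labels have law $P^\rho$, where $P$ has a constant label. Use the first-occurrence coupling and the shattering witness for $y$. Convexity gives $\ell(u-c)\le\ell(u)-\ell(c)$ for $u\ge c$, so the witness has mean loss at most $\Lambda(\rho)-\ell(c)$ on first occurrences. A draw is a repeat with probability at most $1/C+n/|U|$. Therefore
$$\Phi_P(\rho)\le\Lambda(\rho)-\ell(c)+\frac1C+\frac n{|U|}+\frac{\ell(c)}4\le\Lambda(\rho)-\frac{\ell(c)}2+\frac n{|U|}.$$
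For small $\varepsilon$ and large $U$, this contradicts (9). ∎
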